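# Multi-user Co-inference with Batch Processing: Optimal Energy within $1+\varepsilon$ of the Deadlines for Any Fixed Number of Sub-tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ mobile users who share a batching edge server and run the same deep neural network (DNN), divided into $N$ sub-tasks. Shi *et al.* minimized the user energy consumption under two simplifications: all deadlines are equal, and the latency of a batch is independent of its size. We remove both. For every fixed $N$ and $\varepsilon>0$, with arbitrary deadlines and arbitrary nondecreasing batch latencies, we find in polynomial time a solution that uses at most the optimal energy and exceeds each deadline by a factor of at most $1+\varepsilon$. For policies with one partition point per user, the same guarantee is obtained with $N$ as part of the input, provided that the deadlines have a bounded ratio and throughput does not decrease with the batch size. For these policies we also give an exact polynomial-time algorithm for fixed $N$, constant batch latencies and arbitrary deadlines. In the general problem the relaxation of the deadlines is necessary unless P = NP: removing either simplification alone makes the problem NP-hard, and with different deadlines no constant energy ratio is achievable even for $N=3$.

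## I. Introduction

In device-edge co-inference, a mobile device saves energy by sending part of a DNN to an edge server. A server with a graphics processing unit (GPU) can process the same sub-task of several users in one batch. This raises throughput, but it couples the users, because a batch waits for its last input and takes longer as it grows.

Shi, Zhou, Niu, Jiang and Geng [1] formulated the resulting energy minimization problem. Their main theorem assumes a common deadline and constant batch latencies. It shows that one schedule, which runs each sub-task once and as late as possible, is optimal whatever the users are. Each user then chooses its partition point independently. Their algorithms IP-SSA and OG treat size-dependent latencies and different deadlines, without a guarantee relative to the optimum.

Related work has enriched the model. Xu, Zhou and Niu [2] add GPU frequency scaling, restricting each group of users to a common partition point and greedy batching. Liu, Lan and Huang [3] and Cang, Chen and Huang [4] combine batching with bandwidth allocation when entire tasks are offloaded. He *et al.* [5] minimize total completion time among first-in-first-out schedules with layer-wise batching. In scheduling theory, Baptiste [6] gives exact algorithms for batching identical jobs that consist of one operation. To our knowledge, no approximation guarantee is known for the general problem of [1]. Its NP-hardness is inferred in [1] from that of mixed-integer programming, without a reduction.

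The main difficulty is that one batch per sub-task no longer suffices. Take $N=1$, let a batch of size $b$ last $b$ time units, let user $m$ finish uploading at time $m$, and let all deadlines be $M+1$. Serving the users one at a time meets every deadline, whereas a single batch containing all of them ends at time $2M$. If local computing is expensive, a one-batch schedule therefore loses an unbounded factor in energy unless the deadlines are nearly doubled.

We replace the single schedule of [1] by a polynomial family of schedules. The family depends only on the batch latencies, the deadlines and the accuracy, and users are assigned to each member afterwards. Our contributions are as follows.

- For fixed $N$ and $\varepsilon$, we solve the general problem of [1] with at most the optimal energy and latencies within $1+\varepsilon$ of the deadlines (Theorem 1). Users may move between the device and the server repeatedly.
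- For one partition point per user, a bounded deadline ratio and nondecreasing throughput, we obtain this guarantee in time polynomial in both $M$ and $N$ (Theorem 2).
- For one partition point per user, constant batch latencies and fixed $N$, we find an exact optimum for arbitrary deadlines (Theorem 3).
- We prove that removing either simplification makes the general problem NP-hard, and that Theorem 1 cannot have running time polynomial in $1/\varepsilon$ unless P = NP (Theorem 4).

We use several established techniques: geometric intervals and time stretching [7], the choice of a size threshold by averaging [8], iterative relaxation [9], grouping by rank [10], and enumeration with logarithmically many bits [11]. The main new steps are a way to merge batches that shortens no user's time between them (Lemma 1), and a short encoding of partition points (Section IV-A). The results are theoretical. The exponents in the running times are large, and we report no experiments.

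Section II gives the model. Section III treats the general problem, Section IV treats single partition points, and Section V gives the hardness results. Section VI concludes, and the proofs are in the appendices.

## II. System Model and Problem Formulation

We use the model of [1], written in terms of the batches that each user visits. All data are rational.

### A. Batch Processing Model

Sub-task $n\in\{1,\dots,N\}$ has workload $A_n$ and output size $B_n$, and the input has size $B_0$. The server needs time $F_n(b)$ for $b$ copies of sub-task $n$, where
$$0=F_n(0)<F_n(1)\le\dots\le F_n(M).$$
These values are part of the input. A *batch* $u$ reserves an interval $[s(u),e(u)]$ for one sub-task $n$. It can hold $b$ users if $F_n(b)\le e(u)-s(u)$. Batches do not overlap.

### B. Co-inference Model

User $m$ has deadline $l_m$, transmission rates $R_m^{\rm u},R_m^{\rm d}$ and transmission powers $p_m^{\rm u},p_m^{\rm d}$. It chooses a frequency $f_m\in[f_{m,\min},f_{m,\max}]$, where $f_{m,\min}>0$. As in [1], the server is at least as fast as a device: $F_n(1)\le A_n/f_{m,\max}$.

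A *route* is a sequence of batches $u_1,\dots,u_r$ for sub-tasks $n_1<\dots<n_r$. The other sub-tasks are computed locally. With $W(a,b)=\sum_{n=a}^bA_n$, a route must satisfy
$$s(u_1)\ge \frac{W(1,n_1-1)}{f_m}+\frac{B_{n_1-1}}{R_m^{\rm u}},\tag{1}$$
$$s(u_{i+1})-e(u_i)\ge\begin{cases}0,&n_{i+1}=n_i+1,\\[2pt] \dfrac{B_{n_i}}{R_m^{\rm d}}+\dfrac{W(n_i+1,n_{i+1}-1)}{f_m}+\dfrac{B_{n_{i+1}-1}}{R_m^{\rm u}},&\text{otherwise.}\end{cases}\tag{2}$$
The latency is $e(u_r)$ if $n_r=N$, and $e(u_r)+B_{n_r}/R_m^{\rm d}+W(n_r+1,N)/f_m$ otherwise. The empty route has latency $W(1,N)/f_m$.

The energy is $\kappa_mf_m^2$ times the local workload, plus power times duration for every transmission. Given a route and a latency bound, the best frequency is the smallest feasible one, so the minimum energy of the route is computable in closed form.

We call a change of schedule *safe* if it decreases no left-hand side of (1) or (2). After a safe change, each user can keep its frequency and energy, and its latency grows by at most the delay of the end of its last batch. In particular, it is safe to *insert time*, that is, to lengthen a batch or an idle period and shift everything after it.

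### C. Problem Formulation

Problem **P1** is to choose batches, routes and frequencies of minimum total energy such that each user $m$ has latency at most $l_m$. Problem **P2** adds the restriction that each user has a single partition point, or *cut*, $c\in\{0,\dots,N\}$, and offloads exactly the sub-tasks $c+1,\dots,N$. The main theorem of [1] shows that the two optima coincide under its simplifications.

We assume that the problem under discussion is feasible. This implies $\sum_nF_n(1)\le l_{\min}$, where $l_{\min}$ and $l_{\max}$ denote the extreme deadlines.

For $\varepsilon\in(0,1]$, a solution is **$\varepsilon$-optimal** if its energy is at most the optimum for the deadlines $l_m$ and each user $m$ has latency at most $(1+\varepsilon)l_m$. If deadlines cannot be exceeded, one can apply our algorithms to the deadlines $l_m/(1+\varepsilon)$, provided these are feasible. The result meets the true deadlines and uses at most the optimal energy for the tightened ones.

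## III. The General Problem and its $\varepsilon$-Optimal Solution

**Theorem 1.** *Fix $N$ and $\varepsilon\in(0,1]$. For arbitrary deadlines and arbitrary nondecreasing $F_n$, Algorithm 1 returns an $\varepsilon$-optimal solution of P1 in polynomial time.*

*Proof.* See Appendix A.

We first replace $F_n(b)$ by the minimum of $\sum_iF_n(b_i)$ over all decompositions $b=\sum_ib_i$. This does not change the problem, since a reserved interval can be divided into consecutive batches. Now $F_n$ is nondecreasing and subadditive. Scale time so that $l_{\min}=1$, and set
$$\eta=\frac1{\lceil16/\varepsilon\rceil},\qquad q=\frac{4(N+1)}\eta,\qquad G=(N+1)(q+2)^{N+1},\qquad g=(G+1)^{1/\eta}.$$
Let $J$ be the least integer with $2^J\ge NM/\eta$, and put $t_0=(1+6\eta)2^J$. Let $j(m)$ be the least integer $j\ge0$ with $l_m\le2^j$.

A *timetable* is a sequence of labelled batches in two parts.

- The *early part* starts at time $0$ and ends by $t_0$. For $j=0,\dots,J$ in turn, it has at most $g$ batches with label $j$. The length of each such batch and of the idle period before it are multiples of $\eta2^j/g$ and are at most $2^{j+1}$.
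- The *late part* is the same in all timetables. At each time $t_0(1+\eta/N)^i\le2l_{\max}$, $i=0,1,\dots$, a *round* runs the sub-tasks $1,\dots,N$ consecutively, in batches of lengths $F_n(M)$ with label $J+1$.

Rounds do not overlap, because each lasts at most $M\le\eta2^J/N$. The *capacity* $c(u)$ is the largest number of users, at most $M$, that batch $u$ can hold. A route $\rho$ is *admissible* for user $m$ if its labels are at most $j(m)$ and it allows latency at most $(1+12\eta)l_m$. Let $E_{m,\rho}$ be its minimum energy under that bound.

Let $j_0\ge0$ be the least integer such that
$$4gK\le\eta2^{j_0},\qquad\text{where }K=\bigl(g(j_0+1)+1\bigr)^N.\tag{3}$$
It exists and depends only on $N$ and $\varepsilon$. An early batch is *hard* if its label is at most $j_0$, and *soft* otherwise. The *pattern* of a route is its set of hard batches, so there are at most $K$ patterns. Given a number $y_\pi$ of users for each pattern $\pi$, consider the following linear program over admissible routes:
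$$\begin{aligned}\min_{x\ge0}\quad&\sum_{m,\rho}E_{m,\rho}x_{m,\rho}\\ \text{s.t.}\quad&\sum_\rho x_{m,\rho}=1&&\text{for every user }m,\\&\sum_{m,\ \rho\text{ of pattern }\pi}x_{m,\rho}=y_\pi&&\text{for every pattern }\pi,\\&\sum_{m,\ \rho\ni u}x_{m,\rho}\le c(u)&&\text{for every soft batch }u.\end{aligned}\tag{4}$$

**Algorithm 1: Timetable enumeration and rounding**

1. Enumerate all timetables, and all vectors $y$ with entries in $\{0,\dots,M\}$ such that $\sum_{\pi\ni u}y_\pi\le c(u)$ for every hard batch $u$.
2. For each pair for which (4) is feasible, round its optimal solution by Lemma 3.
3. Insert time to lengthen each overloaded soft batch as needed.
4. Return the resulting solution of least energy.

There are constantly many choices for each label and $J=O(\log 2M)$, so the number of timetables is polynomial in $M$. There are at most $(M+1)^K$ vectors $y$. A timetable has $O(\log 2M+\log 2l_{\max})$ batches and a route has at most $N$, so (4) has polynomial size. Hence Algorithm 1 runs in polynomial time for fixed $N$ and $\varepsilon$.

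## IV. Policies with a Single Partition Point

### A. Arbitrarily Many Sub-tasks

For P2, the number of sub-tasks can be removed from the exponent. We assume that $F_n(b)/b$ is nonincreasing, so that a larger batch has no lower throughput. This implies subadditivity, and it holds for all concave $F_n$ and for $F_n(b)=\max\{\beta_n,\alpha_nb\}$, $b\ge1$. We extend $F_n$ by $F_n(b)=bF_n(M)/M$ for $b>M$.

**Theorem 2.** *Suppose that every $F_n(b)/b$ is nonincreasing, and let $\Lambda=l_{\max}/l_{\min}$. Algorithm 2 returns an $\varepsilon$-optimal solution of P2 in time $(2MN)^{O((\Lambda/\varepsilon)^6)}$ times a polynomial in the input length.*

*Proof.* See Appendix B.

Here we scale time so that $l_{\max}=1$, and set
$$S=\lceil7\Lambda/\varepsilon\rceil,\qquad\eta=1/S,\qquad Z=2S,\qquad\gamma=\eta/Z.$$
A *frame* is an ordered list of $Z$ non-overlapping intervals in $[0,2]$, called *phases*, whose endpoints are multiples of $\gamma$. Phases may have length zero. In each phase, the server runs at most one batch of each sub-task, in increasing order of sub-tasks.

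A *seat* of *type* $(k,d)$, $k\le d$, with cut $c<N$ reserves one place for each sub-task $c+1,\dots,N$, in nondecreasing phases between $k$ and $d$. A *layout* specifies these phases for all seats. If a phase has $b_n$ places for sub-task $n$, its *load* is $\sum_nF_n(b_n)$. The *profile* of a type is the nondecreasing function $h(n)$ that counts its seats with cut less than $n$. It determines the cuts of these seats.

We enumerate only profiles with a short description. Let $0=r_0<r_1<\dots<r_H$ be $0$ followed by the distinct numbers $\lfloor(1+\eta)^j\rfloor$, $j\ge0$, up to the first that is at least $M$. Put $\theta=\eta/(Z^2(H+1))$. A profile $\hat h$ is generated by a walk that starts at $(i,j)=(N,H)$, ends when $i=0$, and has two moves.

- *Down*, allowed if $j>0$: decrease $j$ by one.
- *Left*: find the smallest $i'\in\{1,\dots,i\}$ with $\sum_{n=i'}^{i-1}F_n(r_j)\le\theta$. Set $\hat h(n)=r_j$ for $i'\le n\le i$, and replace $i$ by $i'-1$.

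Let $\mathcal H$ consist of the profiles generated by at most $2/\theta+2H+1$ moves.

**Algorithm 2: Profile enumeration and matching**

1. Enumerate all frames and all choices of a profile in $\mathcal H$ for every type.
2. Search for a layout whose loads fit in the phases when each batch latency is rounded up to a multiple of $\gamma/N$. Skip the choice if there is none.
3. Compute a minimum-cost matching in which every user takes a distinct seat or computes locally within its deadline. User $m$ may take a seat of type $(k,d)$ and cut $c$ if phase $d$ ends by $(1+\varepsilon)l_m$. The cost is its least energy over all cuts in $\{c,\dots,N-1\}$, with the upload finished by the start of phase $k$, or $\infty$ if that is impossible.
4. Return the resulting solution of least energy.

Since $H=O(\eta^{-1}\log2M)$ and a walk is a binary word, $|\mathcal H|\le(2M)^{O(\eta^{-4})}$. There are at most $Z^2$ types, so step 1 has $(2M)^{O(\eta^{-6})}$ choices.

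Step 2 is a dynamic program over $n=1,\dots,N$. Its state records the rounded load of each phase and, for each pair $(v,d)$, the number of seats that are currently in phase $v$ and must finish by phase $d$. Before sub-task $n$, it adds $h(n)-h(n-1)$ seats to the pair $(k,d)$, where $h$ is the profile of that type and $h(0)=0$. A transition chooses how many seats move from $(v,d)$ to $(v',d)$ for each $v\le v'\le d$, which determines the batches of sub-task $n$. There are at most $2MZ^2$ seats, so this takes $(2MZ^2+1)^{O(Z^3)}(2N/\gamma+1)^Z$ steps. The time bound of Theorem 2 follows.

### B. Constant Batch Latencies

If only the common deadline is given up, P2 can be solved with no relaxation. This extends the exact solution of [1], at the price of a higher running time.

**Theorem 3.** *If $F_n(b)=F_n(1)$ for all $n$ and $b\ge1$, then P2 with arbitrary deadlines can be solved exactly in time $(2M)^{O(N^3)}$ times a polynomial in the input length.*

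*Proof.* See Appendix C.

## V. Hardness Results

**Theorem 4.** *Unless P = NP, the following statements hold, even if all devices have a fixed frequency and can meet their deadlines locally.*

*(a) Consider P1 with $N=3$, constant batch latencies and $l_{\max}\le2l_{\min}$, and let $\sigma\ge1$ be any constant. No algorithm with running time polynomial in the input length and $1/\varepsilon$ always returns a solution with latencies at most $(1+\varepsilon)l_m$ and energy at most $\sigma$ times the optimum.*

*(b) P1 with $N=1$, a common deadline and a concave $F_1$ cannot be solved exactly in polynomial time.*

*Proof.* See Appendix D.

Thus each simplification of [1] is needed for an exact polynomial-time solution of P1. Part (a) also rules out every constant energy ratio under the exact deadlines, and shows that Theorem 3 does not extend to P1. Since P1 and P2 coincide for $N=1$, part (b) shows that Theorem 2 also needs $\varepsilon>0$.

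## VI. Conclusion

For a fixed number of sub-tasks, the optimal energy in the co-inference problem of [1] can be attained in polynomial time after any fixed relative relaxation of the deadlines. Without a relaxation it cannot be approximated within any constant factor unless P = NP. With single partition points, a bounded deadline ratio and nondecreasing throughput, the number of sub-tasks need not be fixed. We leave open whether such schemes exist for P1 with unbounded $N$, or for P2 when both $N$ and the deadline ratio are unbounded.

## Appendix A: Proof of Theorem 1

We use the notation of Section III. By subadditivity, batches of one sub-task can be merged into a batch whose length is the sum of their lengths.

**Lemma 1.** *Consider the batches inside a time window of length $w$, and let $\Sigma$ be the total length of the $G$ longest of them. They can be merged into at most $G$ batches inside a window of length at most $(1+\eta)w+\Sigma$, without decreasing any of the following distances:*

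1. *from the start of the window to the start of a batch;*
2. *from the end of a batch to the start of a later batch of a higher-numbered sub-task;*
3. *from the end of a batch to the end of the window.*

*Proof.* Scale so that $w=q^{N+1}$. Divide the window into $q$ equal children and continue recursively, so that a *level-$j$ block* has length $q^j$. Take a new window of length $(q+2)^{N+1}\le(1+\eta)w$ and divide it in the same way, with $q+2$ children per block. Its level-$0$ blocks are called *cells*.

The *image* of the old window is the new window. The image of the $a$-th child of a block $Q$ is the $a$-th child of the image of $Q$. Thus each image ends with two spare children.

*Placing the work.* For now, treat processing time as divisible work, with room for one unit in each cell. For $n=1,\dots,N$ in turn and each old level-$n$ block $Q$, take the work of sub-task $n$ in $Q$ from latest to earliest. Pour it into the free room of the image of $Q$, from the last cell to the first. We claim that

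$(*)$ the work of sub-task $n$ from child $a$ of $Q$ lands in children $a+2,\dots,q+2$ of the image of $Q$.

Let $w_a\le q^{n-1}$ be the amount of this work. By induction on $n$, the image of child $a$ so far contains only work of lower sub-tasks from child $a$, which amounts to at most $q^{n-1}-w_a$. So it has room at least $w_a$. The two spare children are empty, and each has room at least $q^{n-1}$. Hence children $a+2,\dots,q+2$ have total room at least $w_a+\dots+w_q$. This proves $(*)$.

*Restoring batches.* A batch can be spread over several cells only if it has an integer point in its interior, or if a cell becomes full while the batch is being poured. A cell becomes full only once. So at most $q^{N+1}+(q+2)^{N+1}\le G$ batches are spread.

Move each of them entirely into one cell that holds a positive part of it, and lengthen that cell by the length of the batch. This adds at most $\Sigma$. Then merge the batches of each sub-task within each cell. At most $N(q+2)^{N+1}\le G$ batches remain.

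*Distances.* For each old batch, choose a point of it whose work was poured into the cell that finally holds the batch. Number the level-$(n-1)$ blocks of each window from $0$. Taking images is strictly increasing on these numbers, so it decreases neither a number nor the difference of two numbers.

Let $u'$ be a batch of sub-task $n$ whose point lies in level-$(n-1)$ block $\alpha'$. By $(*)$, its cell lies at least two blocks after the image of $\alpha'$. Its old start is at most $(\alpha'+1)q^{n-1}$, and at least $\alpha'+2$ new blocks precede its cell. This proves item 1.

Let $u$ be an earlier batch of a lower sub-task, with its point in level-$(n-1)$ block $\alpha\le\alpha'$. The old distance from $u$ to $u'$ is at most $(\alpha'-\alpha+1)q^{n-1}$. By $(*)$, the cell of $u$ lies in the image of $\alpha$. So at least $\alpha'-\alpha+1$ complete new blocks, each of length at least $q^{n-1}$, separate the two cells. This proves item 2.

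Finally, if the point of a batch lies in child $a\in\{1,\dots,q\}$ of the whole window, its old distance to the end is at most $(q-a+1)q^N$. Its cell lies in the image of that child, which is followed by $q+2-a$ level-$N$ blocks. This proves item 3. ∎

**Lemma 2.** *Some timetable has an assignment of admissible routes that respects all capacities and has energy at most the optimum of P1.*

*Proof.* Take an optimal solution in which each batch has exactly its required length. Define the *epochs* $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. Label each batch by the epoch in which it ends. User $m$ then uses only labels up to $j(m)$, and $2^{j(m)}\le2l_m$. Set aside the batches that end after $2^J$.

*Step 1: reducing the number of batches.* For each $j\le J$, rank the batches contained in the closure of $I_j$ by decreasing length. Put $L_i=(G+1)^i-1$. The rank ranges $(L_i,L_{i+1}]$, $0\le i<1/\eta$, are disjoint. So for some $i$, the batches in that range have total length at most $\eta|I_j|$.

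Leave intact the $L_i$ longest batches and any batch that crosses a boundary of the epoch. The rest of the epoch consists of at most $L_i+1$ windows. Apply Lemma 1 to each, and concatenate all pieces in their original order. Items 1–3 show that this is safe, including for two batches in different pieces.

The terms $\Sigma$ of this epoch involve at most $(L_i+1)G=L_{i+1}-L_i$ batches, all of rank above $L_i$. Their sum is therefore at most $\eta|I_j|$, and the epoch grows by at most $2\eta|I_j|$. By item 3, the end of a batch with label $j$ is delayed by at most $2\eta2^j$. The number of batches with label $j$ is now at most
$$1+L_i+(L_i+1)G=(G+1)^{i+1}\le g.$$

*Step 2: rounding times.* Each batch with label $j$ now ends by $2^{j+1}$. Insert time to round its length and the preceding idle period up to multiples of $\eta2^j/g$. This adds at most $2\eta2^j$ for label $j$, and at most $4\eta2^j$ for all labels up to $j$.

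The total delay at label $j$ is thus at most $6\eta2^j$. We have obtained the early part of a timetable, and the delay for user $m$ is at most $12\eta l_m$.

*Step 3: the remaining batches.* Suppose that user $m$ visits a batch that was set aside, and write $l=l_m>2^J$. Every old batch has length at most $M\le\eta2^J/N$, so this batch started at some time $s\ge(1-\eta)2^J$.

Treat these sub-tasks of the user in order. Let $\Delta\ge0$ bound the delay of the end of its previous batch, where initially $\Delta=7\eta l$. Put the sub-task in the first round that starts at or after $s+\Delta$. This is safe.

The round starts by $\max\{t_0,(1+\eta/N)(s+\Delta)\}$ and lasts at most $M\le\eta l/N$. We have $t_0-s\le7\eta l\le\Delta$, and $s+\Delta\le2l$ as long as $\Delta\le l$. So the new delay is at most $\Delta+3\eta l/N$. After at most $N$ sub-tasks, it is at most $10\eta l\le l$. In particular, all rounds used start by $2l_{\max}$, and their batches have capacity $M$.

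All changes were safe, so no user's energy has increased. ∎

**Lemma 3.** *If (4) is feasible, one can find in polynomial time an integral assignment whose cost is at most the optimum of (4), which satisfies its equalities, and which exceeds each soft capacity by at most $4K$.*

*Proof.* We use iterative relaxation, as in [9]. Repeatedly compute an optimal vertex and perform one of the following operations:

- delete a variable equal to $0$;
- fix a variable equal to $1$, remove its user, and update the right-hand sides;
- delete a soft constraint that contains at most $4K$ remaining variables.

These operations do not increase the optimal cost, counting the fixed variables. A deleted constraint is eventually exceeded by at most $4K$.

Suppose that a soft constraint remains but no operation applies, and let $V>4K$ be the number of variables. All are fractional, so there are at most $V/2$ user constraints. Each variable occurs in at most $N\le K$ soft constraints, so there are fewer than $NV/(4K)\le V/4$ of those. There are at most $K<V/4$ pattern constraints. This gives fewer than $V$ constraints in total, which is impossible at a vertex with $V$ positive coordinates.

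Hence all soft constraints are eventually deleted. What remains is a transportation problem between users and patterns, whose vertices are integral. ∎

*Proof of Theorem 1.* For the timetable and pattern counts of Lemma 2, the value of (4) is at most the optimum of P1. By Lemma 3, so is the energy returned by Algorithm 1.

It remains to bound the latencies of every candidate solution. Hard batches and late batches are never overloaded. By subadditivity, a soft batch needs at most $4KF_n(1)\le4K$ extra time. By (3), the time inserted for a label $j>j_0$ is at most $4gK\le\eta2^j$. User $m$ uses only labels up to $j(m)$, so it is delayed by at most $2\eta2^{j(m)}\le4\eta l_m$. Its latency is at most $(1+16\eta)l_m\le(1+\varepsilon)l_m$. The running time was bounded in Section III. ∎

## Appendix B: Proof of Theorem 2

We use the notation of Section IV-A. Every candidate of Algorithm 2 is a valid solution with latencies at most $(1+\varepsilon)l_m$, since unused places can be left empty. We show that some candidate has at most the optimal energy.

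*Step 1: phases.* Take an optimal solution of P2 and divide $[0,1]$ into $S$ slots of length $\eta$. A batch with a slot boundary in its interior forms a phase by itself. The other batches in one slot together form a phase, whose interval is the smallest one containing them. There are at most $Z$ phases, and we append empty ones if necessary.

Within each phase, merge the batches of each sub-task and run them in increasing order of sub-tasks. They fit by subadditivity. Delay all phases by $\eta$. Each phase now starts no earlier than the original start of any of its batches, and ends at most $2\eta$ after the original end of any of them.

Give each offloading user a seat with its own cut and with type given by its first and last phases. This defines a layout of total load at most $1$.

*Step 2: rounding profile values.* For the profile $h$ of each type, let $h'(n)$ be the least $r_j\ge h(n)$. Then $h'(n)\le\lfloor(1+\eta)h(n)\rfloor$.

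Rank the seats of each type by increasing cut, and choose a residue modulo $S$ uniformly at random. Duplicate every seat whose rank has that residue, giving the copy the same phases. The first $h(n)$ ranks yield at least $\lfloor\eta h(n)\rfloor$ copies, so the new profile is at least $h'$.

A batch of size $b\ge1$ receives $x$ copies with $\mathbb E[x]=\eta b$. Since $F_n(b)/b$ is nonincreasing,
$$0\le F_n(b+x)-F_n(b)\le\frac xb\,F_n(b).$$
So for some residue, the increases in load sum to at most $\eta$. Fix that residue. Delete surplus seats and initial places of seats until each profile is exactly $h'$. The total load is at most $2$, so subadditivity gives, for every type,
$$\sum_nF_n(h'(n))\le2.\tag{5}$$

*Step 3: rounding the cuts.* For each type, perform the following walk: move down until $r_j=h'(i)$, move left once, and repeat. Since $h'$ is nondecreasing, the resulting profile satisfies $\hat h\ge h'$ and $\hat h(N)=h'(N)$.

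Call a left move *plain* if the next move is also left. For a plain move, $h'=r_j$ on $\{i'-1,\dots,i\}$. Hence $\hat h=h'$ on the sub-tasks that it covers, and the minimality of $i'$ gives
$$\sum_{n=i'-1}^{i-1}F_n(h'(n))>\theta.$$
These summation ranges are disjoint for different moves. By (5), there are at most $2/\theta$ plain moves. There are at most $H$ down moves and at most $H+1$ other left moves. Thus $\hat h\in\mathcal H$.

For a left move that is not plain, we have $\hat h(i)=h'(i)$, and the other sub-tasks that it covers satisfy $\sum_nF_n(\hat h(n))\le\theta$. Therefore
$$\sum_{n:\ \hat h(n)>h'(n)}F_n(\hat h(n))\le(H+1)\theta.\tag{6}$$
Lower the cuts of the seats, in rank order, to obtain the profile $\hat h$. For a seat of type $(k,d)$, put all its new places in phase $k$. This is a valid layout. By (6) and subadditivity, the increases in load over all types sum to at most $Z^2(H+1)\theta=\eta$.

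*Step 4: the frame and the matching.* Insert time to accommodate the increases of Steps 2 and 3, at most $2\eta$ in total. Add $\gamma$ to each phase to cover the rounding in step 2 of Algorithm 2. Then round every phase length and idle period up to a multiple of $\gamma$. These last two operations add at most $3Z\gamma=3\eta$.

We obtain a frame in which the profiles $\hat h$ have a fitting layout. Each offloading user's first phase starts no earlier than its original first batch. Its last phase ends by $l_m+7\eta\le(1+\varepsilon)l_m$.

Since $\hat h\ge h$, matching users and seats of each type in order of their cuts gives every offloading user a seat whose cut is at most its own. It can keep its original cut and frequency. The matching costs do not depend on which layout the algorithm finds. So this choice of frame and profiles yields at most the optimal energy. ∎

## Appendix C: Proof of Theorem 3

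Write $\tau_n=F_n(1)$. An optimal solution needs at most $M$ batches of each sub-task, each of length $\tau_n$. From the last batch to the first, delay each batch until its end meets either some deadline or the start of the next batch. Similar normalizations appear in [1], [4] and [6].

The order of the batches is unchanged, no user misses its deadline, and no upload is needed earlier. So there is an optimum in which all starting times belong to
$$\mathcal T=\Bigl\{l_m-\sum_nk_n\tau_n\ :\ 1\le m\le M,\ k_n\in\{0,\dots,M\}\Bigr\}\cap[0,\infty),$$
and $|\mathcal T|\le M(M+1)^N$.

Let $E_m(i,s)$ be the least energy with which user $m$ can compute sub-tasks $1,\dots,i-1$ and finish its upload by time $s$. It is nonincreasing in $s$. Let $E_m^{\rm loc}$ be its least energy for computing locally within $l_m$. Impossible options have cost $\infty$.

We build the sequence of batches from left to right. A state consists of the end $t$ of the last batch and an array $T[i,n]$, $i\le n$. Here $T[i,n]$ is the latest start of a batch of sub-task $i$ from which sub-tasks $i,\dots,n$ can be completed in order using the batches so far, or $-\infty$ if there is none. Initially $t=0$ and all entries are $-\infty$.

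A transition appends a batch of sub-task $n$ at a time $s\in\mathcal T$ with $s\ge t$. It sets $t\leftarrow s+\tau_n$, $T[n,n]\leftarrow s$, and $T[i,n]\leftarrow T[i,n-1]$ for $i<n$. This is correct because every chain of batches through sub-task $n$ contains a chain through $n-1$, and every existing chain through $n-1$ can now be extended.

Before the update, the transition charges each user with $t\le l_m<s+\tau_n$ the amount
$$\min\Bigl\{E_m^{\rm loc},\ \min_iE_m\bigl(i,T[i,N]\bigr)\Bigr\}.$$
A terminal transition charges the users with $l_m\ge t$ in the same way. Batches have unlimited capacity, so each user is charged once, and pays exactly its least energy for the chosen sequence. A shortest path in this acyclic graph therefore solves P2. The graph has $(2M)^{O(N^3)}$ states and transitions. ∎

## Appendix D: Proof of Theorem 4

In both reductions, $f_{m,\min}=f_{m,\max}=1$.

### A. Different Deadlines

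We reduce from graph 3-coloring [12]. Let the vertices be $1,\dots,\nu$. For vertices $i,j$ and $a,b\in\{0,1,2\}$, call $(i,a,j,b)$ *forbidden* if $i=j$ and $a\ne b$, or if $ij$ is an edge and $a=b$. The graph is 3-colorable exactly when there are $X,Y\in\{0,1,2\}^\nu$ such that no $(i,X_i,j,Y_j)$ is forbidden.

*Construction.* There is one *constraint user* for each forbidden tuple, and one *blocker*. Let $M$ be the number of users and put $Q=\lceil3M\sigma\rceil+1$. Set
$$h=16\nu+16,\qquad T=3Q^2h,\qquad c=T+h,$$
$$(A_1,A_2,A_3)=(Qh,\,h,\,Q^2h),\qquad(F_1,F_2,F_3)=(3,\,h,\,3),$$
and $B_0=B_1=B_3=1$, $B_2=1/(2T)$.

The user $(i,a,j,b)$ has $\kappa=1/A_1$. Its input upload takes $r=T+8i+a$, and its deadline is $l=T+2h-8j-b$. Choose its downlink rate so that downloading $B_1$, computing sub-task 2 and uploading $B_2$ take exactly $l-r-9$. This is possible because $l-r-9\ge h+3$ and uploading $B_2$ takes at most $1$.

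Suppose that this user offloads exactly sub-tasks 1 and 3, in batches that start at $r+\alpha$ and end at $l-\beta$, respectively. The route is feasible exactly when
$$\alpha\ge0,\qquad\beta\ge0,\qquad\alpha+\beta\le3.\tag{7}$$

The blocker has $\kappa=1/A_3$ and deadline $c+3$. Its upload of $B_2$ takes $c-A_1-A_2\ge1$, so uploading $B_0$ or $B_1$ would take at least $2T>c+4$.

Choose the transmission powers so small that every route spends at most $1/Q$ on transmissions. All deadlines lie in $[T,2T]$, we have $A_1+A_2+A_3\le T$, and $F_n\le A_n$. So the instance has the required form.

*If the graph is 3-colorable,* take suitable $X,Y$. For each $i$, start batches of sub-task 1 at $T+8i+X_i-1$ and $T+8i+X_i+2$. For each $j$, let batches of sub-task 3 end at $T+2h-8j-Y_j+1$ and $T+2h-8j-Y_j-2$. Serve the blocker in $[c,c+3]$. These batches do not overlap.

The user $(i,a,j,b)$ can obtain $\alpha=2$ if $a=X_i$, and $\alpha\le1$ otherwise. Likewise it can obtain $\beta=2$ if $b=Y_j$, and $\beta\le1$ otherwise. The two equalities never hold together, so (7) is satisfied. Each user spends at most $3/Q$, and the optimum is at most $3M/Q<1/\sigma$.

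*Conversely,* suppose that a solution has energy below $1$ and latencies below $l_m+1$. Shrink its batches to their required lengths. The blocker offloads sub-task 3, and every constraint user offloads sub-tasks 1 and 3, since each alternative costs at least $1$.

The blocker cannot offload an earlier sub-task, so its batch lies in $[c,c+4)$. A batch of sub-task 2 for a constraint user would have length $h$ and lie in $[T+8,T+2h-7]$. It would overlap the blocker's batch. So all constraint users compute sub-task 2 locally.

Round all starting times down. All batch lengths and required distances are integers, so the routes remain valid and now meet the original deadlines. Thus (7) holds for every constraint user.

For each $i$, there is $X_i\in\{0,1,2\}$ such that no batch of sub-task 1 starts at $T+8i+X_i$ or $T+8i+X_i+1$. Indeed, if one starts at $T+8i+a$ with $a\in\{0,1\}$, take $X_i=a+1$, and otherwise take $X_i=0$. Symmetrically, there is $Y_j$ such that no batch of sub-task 3 ends at $T+2h-8j-Y_j$ or one unit earlier. A constraint user $(i,X_i,j,Y_j)$ would have $\alpha,\beta\ge2$, contradicting (7). Hence the graph is 3-colorable.

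An algorithm as in part (a), run with $\varepsilon=1/(4T)$, would return energy below $1$ exactly for 3-colorable graphs. Since $T$ is polynomial in $\nu$, part (a) follows. ∎

### B. Size-Dependent Latency

We reduce from Partition with integers $0<a_1\le\dots\le a_\nu\le2a_1$ of sum $2C$, where $C$ is an integer. This case is NP-hard: start from Partition into two sets of equal cardinality [12], and add the total sum to every number. Note that $C\le\nu a_1$.

*Construction.* Put $b_i=\nu(2(\nu-i)+1)$. Define $F=F_1$ by $F(0)=0$ and
$$F(b)-F(b-1)=a_i\qquad\text{for }b_i-\nu<b\le b_i+\nu,$$
with increment $a_1$ for $b>2\nu^2$. Then $F$ is increasing and concave, hence subadditive. Set $A_1=F(1)$ and
$$l=1+C+\sum_jF(b_j),\qquad r_i=l-C-\sum_{j\ge i}F(b_j).$$
Group $i$ consists of $b_i$ *mandatory* users with local energy $C+1$, and one *optional* user with local energy $a_i$. Their uploads take $r_i$, and all deadlines are $l\ge A_1$. Choose the powers so that all uploads together cost less than $1$.

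Let $x_i\in\{0,1\}$ indicate that optional user $i$ offloads. The energy is below $C+1$ exactly when all mandatory users offload and $\sum_ia_ix_i\ge C$. We show that the mandatory users and the selected optional users can be served exactly when $\sum_ia_ix_i\le C$. The optimum is then below $C+1$ exactly when a partition exists.

If $\sum_ia_ix_i\le C$, run one batch per group, consecutively and ending at $l$. Batch $i$ starts at $l-\sum_{j\ge i}(F(b_j)+a_jx_j)\ge r_i$, as required.

Conversely, take a feasible schedule. Let $b_i+y_i$ users be in batches that start in $[r_i,r_{i+1})$, where $r_{\nu+1}=l$. Put $Y_i=\sum_{j\ge i}y_j$, with $Y_{\nu+1}=0$. The upload times and subadditivity give
$$Y_i\ge\sum_{j\ge i}x_j\ge0,\qquad\sum_{j\ge i}\bigl(F(b_j+y_j)-F(b_j)\bigr)\le C.\tag{8}$$
Summation by parts gives
$$\sum_{j\ge i}a_jy_j=a_iY_i+\sum_{j>i}(a_j-a_{j-1})Y_j\ge a_iY_i\ge0.\tag{9}$$

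We prove $|y_i|\le\nu$ and $Y_i\le\nu$ by downward induction on $i$. By the induction hypothesis, the terms with $j>i$ in the second sum of (8) equal $a_jy_j$, and their total is nonnegative by (9). Also $y_i=Y_i-Y_{i+1}\ge-\nu$. If $y_i>\nu$, the term $j=i$ would exceed $\nu a_1\ge C$, contradicting (8). So $|y_i|\le\nu$, and that term equals $a_iy_i$. Now (8) and (9) give $Y_i\le C/a_i\le\nu$, which completes the induction.

Finally, with $a_0=0$,
$$C\ge\sum_ja_jy_j=\sum_j(a_j-a_{j-1})Y_j\ge\sum_j(a_j-a_{j-1})\sum_{k\ge j}x_k=\sum_ka_kx_k.$$
The instance has $\nu^3+\nu$ users, so the reduction is polynomial and part (b) follows. ∎

## References

[1] W. Shi, S. Zhou, Z. Niu, M. Jiang, and L. Geng, "Multi-user co-inference with batch processing capable edge server," *IEEE Trans. Wireless Commun.*, vol. 22, no. 1, pp. 286–300, 2023; arXiv:2206.06304.

[2] Y. Xu, S. Zhou, and Z. Niu, "Joint optimization of offloading, batching and DVFS for multiuser co-inference," arXiv:2504.14611, 2025.

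[3] Z. Liu, Q. Lan, and K. Huang, "Resource allocation for multiuser edge inference with batching and early exiting," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 4, pp. 1186–1200, 2023.

[4] Y. Cang, M. Chen, and K. Huang, "Joint batching and scheduling for high-throughput multiuser edge AI with asynchronous task arrivals," *IEEE Trans. Wireless Commun.*, 2024; arXiv:2307.14350.

[5] J. He, C. Yang, Z. He, G. Baig, and L. Qiu, "Adaptive scheduling for edge-assisted DNN serving," arXiv:2304.09961, 2023.

[6] P. Baptiste, "Batching identical jobs," *Math. Methods Oper. Res.*, vol. 52, pp. 355–367, 2000.

[7] F. Afrati *et al.*, "Approximation schemes for minimizing average weighted completion time with release dates," in *Proc. IEEE FOCS*, 1999, pp. 32–43.

[8] S. V. Sevastianov and G. J. Woeginger, "Makespan minimization in open shops: A polynomial time approximation scheme," *Math. Program.*, vol. 82, pp. 191–198, 1998.

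[9] T. Király, L. C. Lau, and M. Singh, "Degree bounded matroids and submodular flows," *Combinatorica*, vol. 32, no. 6, pp. 703–720, 2012.

[10] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, pp. 349–355, 1981.

[11] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM J. Comput.*, vol. 35, no. 3, pp. 713–728, 2005.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.
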